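# Horizon-Free Risk Bounds of Optimal Order from One-Step Safety Certificates for Linear Gaussian Systems of Spectral Radius at Most One

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic safety filters for reinforcement learning often certify a single step: from every state of a set $\mathcal S$, some admissible input keeps the next state in $\mathcal S$ with probability at least $1-\epsilon$. What is needed is a bound on $\mathbb P[x_t\notin\mathcal S]$ at every time $t$, and the usual argument gives only $1-(1-\epsilon)^t$. This paper determines the best horizon-free bound up to absolute constants. The setting is a known discrete-time linear system with $n$ states, i.i.d. Gaussian noise, spectral radius at most one, compact state and input sets, and $\epsilon\le3\times10^{-5}$. The worst-case risk has order

$$\min\Big\{1,\ \epsilon\Big(n+\frac{n^2}{\log\log(1/\epsilon)}\Big)\Big\}.$$

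The upper bound is achieved by a shield that works with any agent, never violates the input constraint, and requires no convexity. The lower bound holds against every causal policy, already for stable single-input plants and symmetric polytopes. Finally, suppose that a linear feedback certifies a convex body and is applied without saturation. Then the risk is at most $(1+\delta)n\epsilon$ once $\epsilon$ is below a power of $1/(2n)$ depending on $\delta$, and the factor $n$ cannot be lowered.

**Keywords:** Safe Reinforcement Learning, Chance Constraints, Probabilistic Invariance, Input Constraints

## 1 Introduction

Reinforcement learning (RL) agents are commonly made safe by a filter placed between the agent and the plant. When the noise is bounded, the filter needs to look only one step ahead. If it can always keep the next state in a set $\mathcal S$, induction keeps the state there forever. Under Gaussian noise, the natural substitute is to keep the next state in $\mathcal S$ with probability $1-\epsilon$, and the induction breaks down. The state does leave the set, the certificate says nothing about states outside it, and a bounded actuator may need a long time to bring the state back.

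Esmaeili, Niknejad and Modares [1] base a risk-aware safe RL scheme on such one-step certificates. Their goal is the constraint $\mathbb P[x_t\in\mathcal S]\ge1-\epsilon$ for every $t$, and they refer to [2] for the passage from one step to all times. The argument in [2, Lemma 8] gives a probability of the form $(1-\epsilon)^t$, and [2, Remark 2] notes that this deteriorates over long horizons. The same geometric decay appears in stochastic model predictive control (MPC) with hard input constraints [3]. This leaves open what a one-step certificate guarantees in the long run.

Horizon-free guarantees are known for particular constructions. Under linear feedback, probabilistic invariant sets can be computed from moments [4], or from robust invariant sets designed for suitable box or ellipsoidal confidence regions [5]. Linear feedback cannot respect a hard input bound under Gaussian noise, and this limitation persists in recent stochastic MPC with closed-loop guarantees [6]. For saturated linear feedback, probabilistic reachable sets are constructed in [7, 8], in the latter case for stable plants by a drift condition and Markov's inequality. These methods do not cover a given certified set operated by an arbitrary learning agent.

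This paper shows that, for known linear Gaussian systems with spectral radius at most one, compact constraints and $\epsilon\le3\times10^{-5}$, the horizon in the union bound can be replaced by a constant multiple of $n+n^2/\log\log(1/\epsilon)$. The bound does not depend on the stability margin, the noise covariance or the shape of the sets. Jordan blocks on the unit circle are allowed. First, a shield is designed that shows the agent a state that is always safe. It stores the part of the noise that would have caused a violation and releases it gradually through the later noise samples (Theorems 1 and 2). Next, a damped chain of integrators shows that no policy can improve the order of the bound (Theorem 3). In particular, the one-step and all-time risk levels cannot in general be identified. Last, for unsaturated linear feedback on convex bodies and polynomially small $\epsilon$, the worst-case factor is shown to be asymptotically $n$ (Theorem 4).

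Several tools come from earlier work. Feeding a controller the measured state minus an offset is the architecture of model recovery anti-windup [9]. The offset is removed by a discrete version of Korobov's controllability function [10, 11]. Lemma 2 uses the polynomials with a prescribed zero of Halász and of Lachance, Saff and Varga [12], as in Turán-type inequalities [13]. The scale $n^2/\log(\cdot)$ is familiar from polynomials with restricted coefficients and a multiple zero at one [14, 15].

## 2 Notations and Preliminaries

Logarithms are natural. The spectral radius of $A$ is $\rho(A)$, its pseudoinverse is $A^\dagger$, and $\operatorname{Co}$ denotes the convex hull. For a nonzero covariance matrix $\Sigma$, let $\mathcal V$ be its range, with the norm $|v|^2=v^\top\Sigma^\dagger v$ and the closed unit ball $\mathbb B$. Distances and inner products in $\mathcal V$ refer to this norm, so $\gamma=\mathcal N(0,\Sigma)$ is the standard Gaussian measure on $\mathcal V$.

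Let $Q(a)$ be the probability that a standard normal variable exceeds $a$. The hazard rate $-Q'/Q$ is increasing and lies between $a$ and $a+1/a$ for $a>0$. Hence, for $a>0$ and $s\ge0$,

$$Q(a+s)\le e^{-as}Q(a),\qquad Q(a-s)\le e^{s(a+1/a)}Q(a).\tag{1}$$

**Lemma 1.** *Let $w\sim\gamma$, and let $\mathcal W\subseteq\mathcal V$ be closed with $\gamma(\mathcal W)\ge1-Q(a)$.*

1. *For $v\in\mathcal V$ and $s\ge0$, one has $\mathbb P[\operatorname{dist}(w+v,\mathcal W)>s]\le Q(a+s-|v|)$.*
2. *If $\mathcal W$ is convex and $a>0$, then $a\mathbb B\subseteq\mathcal W$.*

*Proof.* For $v=0$, the first claim is the Gaussian isoperimetric inequality [16]. By the Neyman–Pearson lemma, a set that contains $w$ with probability at most $Q(a+s)$ contains $w+v$ with probability at most $Q(a+s-|v|)$. If the second claim failed, $\mathcal W$ would lie in a half-space of measure less than $1-Q(a)$. ∎

The next lemma gives a Cayley–Hamilton identity with small coefficients.

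**Lemma 2.** *Let $A\in\mathbb R^{n\times n}$ satisfy $\rho(A)\le1$, and let $k\ge2n$ be an integer. There are $\ell\le k/2$ and real numbers $a_1,\dots,a_\ell$ such that*

$$A^\ell=\sum_{j=1}^{\ell}a_jA^{\ell-j},\qquad 2\sum_{j=1}^\ell a_j^2\le\beta_k:=\frac{12n^2}{k}\,e^{6n^2/k}.\tag{2}$$

*Proof.* Put $g=\lfloor k/(2n)\rfloor+1\ge2$ and $c=\cos(\pi/(2g))$. With the Chebyshev polynomials $T_g$ and $U_{g-1}$, define

$$P(\phi)=T_g(c\cos\phi)+ic\sin\phi\;U_{g-1}(c\cos\phi).$$

Then $P(0)=0$, and the identity $T_g(y)^2+(1-y^2)U_{g-1}(y)^2=1$ gives $|P|\le1$. The function $P$ is a real linear combination of $e^{i(g-2j)\phi}$ for $0\le j\le g$. The coefficient of $e^{ig\phi}$ is $c^g$, and that of $e^{-ig\phi}$ is zero. Thus $P(\phi)=c^ge^{ig\phi}h(e^{-2i\phi})$, where $h$ is a real polynomial of degree at most $g-1$ with $h(0)=1$ and $h(1)=0$. On the closed unit disc,

$$|h|\le c^{-g}\le4^{1/g}.$$

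The last step holds because $-y^{-2}\log\cos y$ is increasing and equals $8\pi^{-2}\log2$ at $y=\pi/4$.

Let $\alpha_1,\dots,\alpha_n$ be the eigenvalues of $A$, put $\ell=n(g-1)$, and write

$$\prod_{i=1}^nh(\alpha_i\zeta)=1-\sum_{j=1}^\ell a_j\zeta^j.$$

The $a_j$ are real. Each polynomial $s^{g-1}h(\alpha_i/s)$ vanishes at $s=\alpha_i$, so the characteristic polynomial of $A$ divides $s^\ell-\sum_ja_js^{\ell-j}$. This gives the identity in (2). Parseval's formula gives $1+\sum_ja_j^2\le16^{n/g}\le e^{6n^2/k}$, and $e^y-1\le ye^y$ finishes the proof. ∎

The last lemma is used only for the lower bound.

**Lemma 3.** *For integers $g\ge1$ and $j\ge0$, there is a polynomial $p\ge0$ of degree at most $2g-2$ with $p(0)=1$ and*

$$\sum_{y=1}^jp(y)=0\ \text{ if }j<g,\qquad\sum_{y=1}^jp(y)\le\frac1{e^{g^2/(2j)}-1}\ \text{ if }j\ge g.$$

*Proof.* For $j<g$, take $p(y)=\prod_{i=1}^j(1-y/i)^2$. For $j\ge g$, let $h_i$ be the discrete Chebyshev polynomials, which are orthogonal on $\{0,\dots,j\}$, normalized by $h_i(0)=1$. For $i<j$, their norms are given by [17, §2.8]

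$$\Big(\sum_{y=0}^jh_i(y)^2\Big)^{-1}=\frac{(2i+1)\,j!^2}{(j-i)!\,(j+i+1)!}=\pi_i-\pi_{i+1},\qquad\pi_i:=\frac{j!^2}{(j-i)!\,(j+i)!}.$$

Let $p$ be the square of $(1-\pi_g)^{-1}\sum_{i<g}(\pi_i-\pi_{i+1})h_i$. Then $p(0)=1$, and orthogonality gives $\sum_{y=1}^jp(y)=\pi_g/(1-\pi_g)$. Finally,

$$\pi_g=\prod_{i<g}\Big(1-\frac{2i+1}{j+i+1}\Big)\le e^{-g^2/(2j)}.\qquad∎$$

## 3 Problem Formulation

The plant is

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathcal U\subset\mathbb R^m.\tag{3}$$

A policy is any measurable causal rule, possibly randomized and with memory, whose inputs always lie in $\mathcal U$. Let $\mathcal F_t$ contain everything that has happened up to and including the choice of $u_t$.

**Assumption 1.** The noise $w_t\sim\mathcal N(0,\Sigma)$ is independent of $\mathcal F_t$. The state is measured, and $A$, $B$ and $\Sigma$ are known.

**Assumption 2.** The system matrix satisfies $\rho(A)\le1$.

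**Assumption 3.** The sets $\mathcal S\subset\mathbb R^n$ and $\mathcal U$ are compact, and $0<\epsilon\le3\times10^{-5}$.

**Definition 1** (following [1, 2]). Let $0<\lambda\le1$. An input $u\in\mathcal U$ is *certified at* $x$ if $\mathbb P[Ax+Bu+w\in\lambda\mathcal S]\ge1-\epsilon$. The set $\mathcal S$ is *$\lambda$-contractive in probability* (CSiP) at level $\epsilon$ if every $x\in\mathcal S$ has a certified input.

Unless stated otherwise, $\lambda=1$. For convex sets containing the origin, this is the weakest version of the definition. The certified pairs in $\mathcal S\times\mathcal U$ form a compact set, so certified inputs can be chosen measurably.

**Problem 1.** Determine

$$R(n,\epsilon)=\sup\ \inf_{\text{policies}}\ \sup_{t\ge0}\ \mathbb P[x_t\notin\mathcal S].$$

The outer supremum is over all systems with $n$ states satisfying Assumptions 1–3, all sets $\mathcal S$ that are CSiP at level $\epsilon$, and all $x_0\in\mathcal S$.

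The following quantities are used throughout:

$$z=Q^{-1}(\epsilon)>4,\qquad N=\Big\lceil2n+\frac{42n^2}{\log z}\Big\rceil\le34n^2.\tag{4}$$

Since $z^2/2\le\log(1/\epsilon)\le z^2$, the number $N$ is within absolute constant factors of $n+n^2/\log\log(1/\epsilon)$.

**Remark 1.** As in [1, Problem 1], the risk is bounded at each time separately. If $\Sigma\succ0$, the probability of never leaving $\mathcal S$ is zero. Assumption 2 cannot be dropped either. If $\rho(A)>1$ and $\Sigma\succ0$, then after each visit to $\mathcal S$ there is a fixed positive probability that an unstable mode escapes the bounded input for good. The expected number of visits is then finite, so $\mathbb P[x_t\in\mathcal S]\to0$ under every policy.

## 4 Deterministic Recovery Using a Controllability Function

The shield keeps an offset $d$ between the true state and the state shown to the agent. It evolves as

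$$d^+=Ad-v+r,$$

where $v\in\mathcal V$ is a correction chosen by the shield and $r\in\mathcal V$ is a new overshoot. This section drives $d$ exactly to zero with $|v|\le1$. The essential requirement is that the delay caused by an overshoot must not depend on how much offset is already outstanding.

A *plan* of length $k\ge0$ for $d$ is a sequence $v_0,\dots,v_{k-1}\in\mathcal V$ such that $A^kd=\sum_{j<k}A^{k-1-j}v_j$. Define

$$H_k(d)=\min_{\text{plans}}\ \sum_{j<k}\frac{k}{k-j}\,|v_j|^2,$$

with $H_k(d)=\infty$ if no plan exists. In particular, $H_0(d)$ is finite only for $d=0$. Plans can be added, so $\sqrt{H_k}$ satisfies the triangle inequality. Padding a plan with zeros lowers its weights, so $H_k(d)$ is nonincreasing in $k$.

Put $\kappa=36n^2$, and call $(d,k)$ *recoverable* if $\kappa H_k(d)\le k$. For such a pair, let $\nu(d,k)$ be the first entry of the optimal plan, with $\nu(0,0)=0$, and set

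$$\Psi(d,k)=k+\kappa H_k(d).$$

**Proposition 1.** *Let $\rho(A)\le1$, and let $z$ and $N$ be as in (4). Let $(d,k)$ be recoverable, $v=\nu(d,k)$ and $r\in\mathcal V$. Put*

$$M=\lceil z|r|\rceil,\qquad d^+=Ad-v+r,\qquad k^+=\max\{k-1,0\}+NM.$$

*Then $|v|\le1$, the pair $(d^+,k^+)$ is recoverable, and*

$$\Psi(d^+,k^+)\le\Psi(d,k)-\mathbf 1_{\{k\ge1\}}-\kappa|v|^2+2NM.\tag{5}$$

*Proof.* First consider the size of $v$. If $k\le6n^2$, then $|v|^2\le H_k(d)\le k/\kappa<1$. Otherwise take the coefficients of Lemma 2. The sequence $(v,-a_1v,\dots,-a_\ell v,0,\dots,0)$ is a plan of length $k$ for the offset zero. It is therefore orthogonal to the optimal plan $(v_j)$ in the weighted inner product. The weights with $j\le k/2$ are at most two, so

$$|v|^2=\sum_{j=1}^\ell\frac{k}{k-j}\,a_j\langle v_j,v\rangle\le\sqrt{\beta_kH_k(d)}\;|v|.$$

Hence $|v|^2\le\beta_kk/\kappa\le e/3<1$.

Next put $d'=Ad-v$ and $k'=\max\{k-1,0\}$. If $k\ge1$, then $(v_1,\dots,v_{k-1})$ is a plan for $d'$, which gives

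$$H_{k'}(d')\le\frac{k-1}{k}\big(H_k(d)-|v|^2\big).$$

If $k=0$, then $d'=0$. In both cases $(d',k')$ is recoverable, and the proposition follows for $r=0$.

Finally let $r\ne0$, so that $k^+\ge N\ge2n$. With the coefficients of Lemma 2 for $k^+$, the sequence $(a_1r,\dots,a_\ell r,0,\dots,0)$ is a plan for $r$. Thus $H_{k^+}(r)\le\beta_{k^+}|r|^2$. By (4),

$$21n^2e^{3n^2/N}\le\tfrac12N z^{1/14}\log z\le\tfrac12Nz.$$

It follows that

$$\sqrt{\kappa H_{k^+}(r)}\le\frac{21n^2e^{3n^2/N}|r|}{\sqrt{k^+}}\le\frac{k^+-k'}{2\sqrt{k^+}}\le\sqrt{k^+}-\sqrt{k'}.$$

The triangle inequality and monotonicity in $k$ now give

$$\sqrt{\kappa H_{k^+}(d^+)}\le\sqrt{\kappa H_{k'}(d')}+\sqrt{k^+}-\sqrt{k'}.$$

Squaring and using $\kappa H_{k'}(d')\le k'$ in the cross term yields

$$\kappa H_{k^+}(d^+)\le\kappa H_{k'}(d')+NM.$$

This proves recoverability and (5). ∎

## 5 Probabilistic Safety Shield Design

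### 5.1 Truncation of the Noise

Suppose that at each time a closed set $\mathcal W_t\subseteq\mathcal V$ of acceptable noise values is specified. It may depend measurably on $\mathcal F_t$ in any way. Algorithm 1 produces a trajectory $\hat x_t$ driven only by acceptable values. Ties between nearest points are broken by a fixed measurable rule.

**Algorithm 1 (Noise truncation).** Start from $d_0=0$ and $k_0=0$. At each time $t$:

1. Show $\hat x_t=x_t-d_t$ to the controller, obtain $u_t$ and $\mathcal W_t$, and apply $u_t$ to the plant.
2. Put $v_t=\nu(d_t,k_t)$.
3. Observe $x_{t+1}$, and hence $w_t$. Let $\hat w_t$ be a point of $\mathcal W_t$ nearest to $w_t+v_t$, and put $r_t=w_t+v_t-\hat w_t$.
4. Put $d_{t+1}=Ad_t-v_t+r_t$ and $k_{t+1}=\max\{k_t-1,0\}+N\lceil z|r_t|\rceil$.

By Proposition 1, every pair $(d_t,k_t)$ is recoverable, so step 2 is well defined. Subtracting the offset from (3) gives

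$$\hat x_{t+1}=A\hat x_t+Bu_t+\hat w_t,\qquad\hat w_t\in\mathcal W_t.\tag{6}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $0<\epsilon\le3\times10^{-5}$, and suppose that $\gamma(\mathcal W_t)\ge1-\epsilon$ for all $t$. Then*

$$\mathbb P[x_t\ne\hat x_t]\le64N\epsilon\qquad\text{for every }t\ge0.\tag{7}$$

*If $64N\epsilon\le1$, then for all $s<t$ one also has*

$$\mathbb P[k_s=0,\ k_{s+1}\ge1,\dots,k_t\ge1]\le3\epsilon\,e^{-(t-s-1)/(16N)}.\tag{8}$$

*Proof.* The bound (7) is trivial if $64N\epsilon>1$, so assume the opposite. Write $M_t=\lceil z|r_t|\rceil$, $p_t=Q(z-|v_t|)$ and $\Psi_t=\Psi(d_t,k_t)$. Since $|v_t|\le1$, Lemma 1 and (1) give, for each integer $i\ge0$,

$$\mathbb P[M_t>i\mid\mathcal F_t]\le Q(z-|v_t|+i/z)\le p_te^{-i/2}.$$

Summation by parts yields

$$\mathbb E[e^{M_t/4}\mid\mathcal F_t]\le1+(e^{1/4}-1)\sum_{i\ge0}p_te^{-i/4}=1+e^{1/4}p_t.\tag{9}$$

If $|v_t|\le1/z$, then $p_t\le3\epsilon$ by (1). Otherwise $p_t\le z^2Q(z-1)|v_t|^2$, and $z^2Q(z-1)\le16Q(3)<1/40$ for $z\ge4$. Hence $p_t\le3\epsilon+|v_t|^2/40$ in both cases, and

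$$\mathbb E[e^{M_t/4}\mid\mathcal F_t]\le\exp\big(4\epsilon+|v_t|^2/30\big).$$

Thus a large correction raises the chance of another overshoot. The term $-\kappa|v|^2$ in (5) compensates for this. Put $\mu=1/(8N)$, so that $\mu\kappa\ge1/30$ and $4\epsilon\le\mu/2$. On the event $k_t\ge1$, inequality (5) gives

$$\mathbb E[e^{\mu\Psi_{t+1}}\mid\mathcal F_t]\le\exp\big(\mu\Psi_t-\mu-\mu\kappa|v_t|^2+4\epsilon+|v_t|^2/30\big)\le e^{-\mu/2}e^{\mu\Psi_t}.\tag{10}$$

On the event $k_s=0$, one has $v_s=0$, $p_s=\epsilon$ and $\Psi_{s+1}\le2NM_s$. Therefore (9) gives

$$\mathbb E\big[e^{\mu\Psi_{s+1}}\mathbf 1_{\{k_{s+1}\ge1\}}\mid\mathcal F_s\big]\le(1+e^{1/4})\epsilon\le3\epsilon.$$

Applying (10) at the times $s+1,\dots,t-1$ and using $\Psi_t\ge0$ proves (8).

If $x_t\ne\hat x_t$, then $k_t\ge1$. Summing (8) over the last time $s<t$ with $k_s=0$ bounds this probability by $3\epsilon(16N+1)\le64N\epsilon$. ∎

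### 5.2 Safe Reinforcement Learning

Let the agent be any causal rule. It is shown $\hat x_t$ and proposes an input. The proposal is applied if it is certified at $\hat x_t$, and is otherwise replaced by any input certified at $\hat x_t$. Run Algorithm 1 with

$$\mathcal W_t=\{\omega\in\mathcal V:\ A\hat x_t+Bu_t+\omega\in\mathcal S\}.\tag{11}$$

**Theorem 2.** *Let Assumptions 1–3 hold, let $\mathcal S$ be CSiP at level $\epsilon$, and let $x_0\in\mathcal S$. For every agent and every $t\ge0$, one has $\hat x_t\in\mathcal S$, $u_t\in\mathcal U$, and*

$$\mathbb P[x_t\notin\mathcal S]\le\mathbb P[x_t\ne\hat x_t]\le64N\epsilon.$$

*Proof.* If $\hat x_t\in\mathcal S$, a certified input exists, and the closed set (11) has measure at least $1-\epsilon$. Then $\hat x_{t+1}\in\mathcal S$ by (6). Induction and Theorem 1 give the claims. ∎

The same construction converts controllers designed for bounded noise.

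**Corollary 1.** *Let Assumptions 1 and 2 hold, let $0<\epsilon\le3\times10^{-5}$, and let $\mathcal W\subseteq\mathcal V$ be closed with $\gamma(\mathcal W)\ge1-\epsilon$. Suppose that, from $x_0$, a causal controller keeps the state in given Borel sets $\mathcal X_t$ and the input in $\mathcal U$ for every disturbance sequence in $\mathcal W$. Under Gaussian noise and Algorithm 1 with $\mathcal W_t=\mathcal W$, its inputs always lie in $\mathcal U$, and $\mathbb P[x_t\notin\mathcal X_t]\le64N\epsilon$ for every $t$.*

*Proof.* By (6), the controller sees a trajectory with disturbances in $\mathcal W$, so $\hat x_t\in\mathcal X_t$ and $u_t\in\mathcal U$. Now apply (7). ∎

In particular, a recursively feasible robust MPC scheme never loses feasibility when it is run in this way. The next corollary gives a condition under which the all-time level $\epsilon$ sought in [1] is achieved.

**Corollary 2.** *Let Assumptions 1–3 hold. Let $\mathcal S$ be convex, symmetric about the origin, and $\lambda$-contractive in probability at level $\epsilon$. The shield of Theorem 2, run at level $Q(z/\lambda)$, gives $\mathbb P[x_t\notin\mathcal S]\le64N\epsilon^{1/\lambda}$ for all $t$ and all $x_0\in\mathcal S$. This is at most $\epsilon$ if*

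$$\frac1\lambda-1\ge\frac{\log(64N)}{\log(1/\epsilon)}.$$

*Proof.* By the second part of Lemma 1, $\lambda\mathcal S$ contains a translate of $z\mathbb B$. By symmetry and convexity it contains $z\mathbb B$. Hence

$$\mathcal S=\lambda\mathcal S+(1-\lambda)\mathcal S\supseteq\lambda\mathcal S+z(1/\lambda-1)\mathbb B.$$

By the first part of Lemma 1, $\mathcal S$ is CSiP with contraction factor one at level $Q(z/\lambda)$. By (1), this level is at most $\epsilon e^{-z^2(1/\lambda-1)}\le\epsilon^{1/\lambda}$. Lowering the level does not increase $N$. ∎

**Remark 2.** The correction has a closed form. For $k\ge1$,

$$\nu(d,k)=\Sigma(A^{k-1})^\top G_k^\dagger A^kd,\qquad G_k=\sum_{i<k}\frac{i+1}{k}A^i\Sigma(A^i)^\top.$$

Each step therefore requires one least-squares solution and one projection. While $k_t=0$ and no violation occurs, the shield is the ordinary one-step filter.

**Remark 3.** Suppose that the input bound is required only on the event $x_t=\hat x_t$. Then stabilizability can replace Assumption 2: choose $K$ with $\rho(A+BK)\le1$, use $A+BK$ for the offset dynamics and the plans, and apply $u_t+Kd_t$. Equation (6) is unchanged. If $A+BK$ is nilpotent, then $v_t\equiv0$ and a union bound already give the risk $n\epsilon$. The difficulty in Problem 1 is that no such additional input is available.

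## 6 Lower Bound for Arbitrary Policies

This section shows that the order in Theorem 2 is optimal, including the iterated logarithm. In the example, the noise occasionally exceeds the actuator range by a small amount. A chain of integrators then prevents any return to the set for many steps.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge1$ and $0<\epsilon\le3\times10^{-5}$, and put*

$$L=\min\Big\{1,\ \epsilon\Big(n+\frac{n^2}{\log\log(1/\epsilon)}\Big)\Big\}.$$

*There exist a controllable single-input system (3) with $\rho(A)<1$ and $\Sigma=I$, a symmetric interval $\mathcal U$, and a symmetric polytope $\mathcal S$ with nonempty interior that is CSiP at level $\epsilon$, such that every policy and every initial state satisfy*

$$\limsup_{t\to\infty}\mathbb P[x_t\notin\mathcal S]\ge cL.$$

*Consequently, $cL\le R(n,\epsilon)\le CL$.*

*Proof.* The upper bound on $R$ is Theorem 2. For $n=1$, take $A=0$, $B=1$, $\mathcal U=[-1,1]$, and let $\mathcal S$ be the centered interval of Gaussian measure $1-\epsilon$. Every policy has risk at least $\epsilon$. Assume from now on that $n\ge2$.

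*The system.* Put $\bar u=Q^{-1}(\epsilon/4)>4$, $g=\lceil n/2\rceil$ and

$$T=\min\Big\{\max\Big\{g-1,\ \Big\lfloor\frac{g^2}{2\log(1+8\bar u^2)}\Big\rfloor\Big\},\ \Big\lfloor\frac1{2\epsilon}\Big\rfloor\Big\}.$$

For each $0\le j\le T$, Lemma 3 gives a polynomial $p_j\ge0$ of degree less than $n$ with

$$p_j(0)=1,\qquad\sum_{i=1}^jp_j(i)\le\frac1{8\bar u^2}.\tag{12}$$

Let $J$ be the upper triangular Jordan block of size $n$ with eigenvalue one, and let $b$ be the last coordinate vector. The entries of $J^ib$ are $\binom i{n-1},\dots,\binom i0$. Hence there is a linear functional $f_j$ with $f_j(J^ib)=p_j(j-i)$ for all $i\ge0$.

Choose $0<\alpha<\alpha'<1$ with $\alpha^T\ge1/2$. For a small $\eta>0$, set

$$A=\alpha J,\qquad B=Ab,\qquad\mathcal U=[-\bar u,\bar u],\qquad w_t=\xi_tb+\eta^2\zeta_t,$$

where all $\xi_t\sim\mathcal N(0,1)$ and $\zeta_t\sim\mathcal N(0,I)$ are independent. The pair $(A,B)$ is controllable. The noise covariance is positive definite, so a final change of coordinates makes it the identity.

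Since $(A/\alpha')^i\to0$, the set $\Omega=\operatorname{Co}\bigcup_{i\ge0}(A/\alpha')^i[-1,1]^n$ is a symmetric polytope, and $A\Omega\subseteq\alpha'\Omega$. Define

$$\mathcal S=[-\bar u,\bar u]\,b+\eta\Omega.$$

Call step $t$ *quiet* if $\eta\zeta_t\in(1-\alpha')\Omega$. For small $\eta$, this has probability at least $1-\epsilon/2$. From $x=sb+y$ with $|s|\le\bar u$ and $y\in\eta\Omega$, the input $-s$ leads to $\xi b+Ay+\eta^2\zeta$. This state lies in $\mathcal S$ if $|\xi|\le\bar u$ and the step is quiet. Hence $\mathcal S$ is CSiP at level $\epsilon$.

*Ready times.* Fix a policy. The constants in $O(\eta)$ below do not depend on $\eta$, the policy, the time or the noise realization.

Suppose that $x_t,x_{t+1}\in\mathcal S$ and step $t$ is quiet. Then $Ax_t+Bu_t$ lies within $O(\eta)$ of both lines $\mathbb RAb$ and $\mathbb Rb$. These lines are distinct, so its Euclidean norm is at most $C_0\eta$ for a constant $C_0$. Call time $t$ *ready* if this norm bound holds. Readiness is determined by $\mathcal F_t$, while quietness is independent of $\mathcal F_t$. Therefore

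$$\mathbb P[t\text{ is not ready}]\le\mathbb P[x_t\notin\mathcal S]+2\,\mathbb P[x_{t+1}\notin\mathcal S].\tag{13}$$

*Long excursions.* For $0\le j\le T$, let $\mathcal B_{t,j}$ be the event that time $t$ is ready, the steps $t,\dots,t+j$ are quiet, and

$$\xi_t\ge\bar u+1/\bar u,\qquad|\xi_{t+1}|,\dots,|\xi_{t+j}|\le\bar u.$$

On this event,

$$x_{t+j+1}=\sum_{i=0}^{j-1}(\xi_{t+i}+u_{t+i+1})A^{j-i}b+\xi_{t+j}b+O(\eta).$$

If this state were in $\mathcal S$, it would equal $sb+O(\eta)$ with $|s|\le\bar u$. This would give

$$\sum_{i=0}^jc_iA^{j-i}b=O(\eta),\qquad c_0\ge1/\bar u,\qquad|c_1|,\dots,|c_j|\le2\bar u.$$

By (12), however,

$$f_j\Big(\sum_{i=0}^jc_iA^{j-i}b\Big)=\sum_{i=0}^jc_i\alpha^{j-i}p_j(i)\ge\frac1{2\bar u}-\frac1{4\bar u}>0.$$

Fix $\eta$ so small that this is a contradiction for every $j\le T$. Then $\mathcal B_{t,j}$ implies $x_{t+j+1}\notin\mathcal S$.

*Counting.* By (1), $Q(\bar u+1/\bar u)\ge e^{-9/8}\epsilon/4\ge\epsilon/13$. Also $(1-\epsilon/2)^{2T+1}\ge0.49$. Hence

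$$\mathbb P[\mathcal B_{t,j}]\ge\frac{\epsilon}{27}\,\mathbb P[t\text{ is ready}].$$

For fixed $\tau>T$, the events $\mathcal B_{\tau-1-j,j}$ with $0\le j\le T$ are disjoint, because each specifies the last time before $\tau$ at which $|\xi|>\bar u$. Each implies $x_\tau\notin\mathcal S$. With $p_*=\limsup_t\mathbb P[x_t\notin\mathcal S]$, inequality (13) gives

$$p_*\ge(1-3p_*)\frac{(T+1)\epsilon}{27}.$$

Since $(T+1)\epsilon\le0.51$, it follows that $p_*\ge(T+1)\epsilon/29$. Finally, $\bar u^2\le2\log(4/\epsilon)$, so $\log(1+8\bar u^2)$ is at most an absolute multiple of $\log\log(1/\epsilon)$. Thus $p_*\ge cL$. ∎

## 7 Linear Feedback without a Shield

Suppose now that the certificate comes from a linear gain $K$, as in [2], and that $u_t=Kx_t$ is applied everywhere without saturation. The state is then Gaussian, and the leading constant can be found. The proof uses Algorithm 1 only as a tool of analysis, so the controller needs no model.

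**Theorem 4.** *For every $\delta\in(0,1]$ there is a constant $C_\delta$ with the following property. Let $x_{t+1}=A_Kx_t+w_t$ with i.i.d. centered Gaussian noise. Let $\mathcal S\subset\mathbb R^n$ be compact and convex with nonempty interior, and suppose that*

$$\mathbb P[A_Kx+w\in\mathcal S]\ge1-\epsilon\quad\text{for all }x\in\mathcal S,\qquad0<\epsilon\le(2n)^{-C_\delta}.$$

*Then, for all $x_0\in\mathcal S$ and $t\ge0$,*

$$\mathbb P[x_t\notin\mathcal S]\le(1+\delta)\,n\epsilon.$$

*Proof.* Take $C_\delta$ large enough that $\epsilon\le3\times10^{-5}$ and $64N\epsilon\le1$. The second part of Lemma 1 gives $A_K\mathcal S\subseteq\mathcal S$. Hence $A_K$ preserves $\mathcal S-\mathcal S$, a bounded neighborhood of the origin, and $\rho(A_K)\le1$.

Apply Theorem 2 with $A=A_K$ and $B=0$. The algorithm does not affect $x_t$. Fix $t$ and put $F=\{x_t\notin\mathcal S\}$, so that

$$\mathbb P[F]\le64N\epsilon.\tag{14}$$

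On $F$, let $s<t$ be the last time with $k_s=0$. Then the exit event $E_s=\{x_s\in\mathcal S,\ x_{s+1}\notin\mathcal S\}$ occurs. With $T=\lceil32N\log(1/\epsilon)\rceil$, inequality (8) shows that the times $s<t-T$ contribute at most $\epsilon^2$. Therefore

$$\mathbb P[F]\le\epsilon^2+\sum_{s=\max\{0,t-T\}}^{t-1}\mathbb P[E_s\cap F].\tag{15}$$

Put $D_s=A_K^{t-1-s}$, $\Gamma_s=D_s\Sigma D_s^\top$, $\Gamma=\sum_{s<t}\Gamma_s$ and $\tau_s=\operatorname{Tr}(\Gamma^\dagger\Gamma_s)$. Then $\sum_s\tau_s=\operatorname{rank}\Gamma\le n$. Let $\theta=1/(1+\delta/2)$. At most $n/\theta$ indices have $\tau_s\ge\theta$, and together they contribute at most $(1+\delta/2)n\epsilon$ to (15).

Consider an index with $\tau_s<\theta$. Fix numbers $\theta<\sigma<\sigma'<1$ depending only on $\delta$. Below, $C$ denotes constants depending only on $\delta$. Condition on all noise samples except $w_s$, and put $y=x_t-D_sw_s$. The conditional probability of $E_s$ is at most $\epsilon$. Define

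$$\mathcal W=\{\omega\in\mathcal V:\ y+\sqrt2D_s\omega\in\mathcal S\},\qquad q=1-\gamma(\mathcal W),\qquad p=1-\gamma(\sqrt2\,\mathcal W).$$

Here $p$ is the conditional probability of $F$.

Suppose that $q=Q(a)$ with $a>0$. Convexity and Lemma 1 give $\sqrt2\,\mathcal W\supseteq\mathcal W+(\sqrt2-1)a\mathbb B$, and hence $p\le Q(\sqrt2a)\le e^{-a^2}$. Since $1/(1+\sigma')>1/2$, it follows that $p^{1/(1+\sigma')}\le Cq$. This inequality is immediate when $q=0$ or $q\ge1/2$. Consequently,

$$\mathbb P[E_s\cap F]\le\mathbb E\min\{\epsilon,p\}\le C\epsilon^{1-1/(1+\sigma')}\,\mathbb Eq.\tag{16}$$

The number $\mathbb Eq$ is the probability of the complement of $\mathcal S$ under $\mathcal N(\mathbb Ex_t,\Gamma+\Gamma_s)$. Let $\Lambda$ be the density of this law relative to the law $\mathcal N(\mathbb Ex_t,\Gamma)$ of $x_t$. The eigenvalues $\mu_i$ of $\Gamma^\dagger\Gamma_s$ are nonnegative and sum to $\tau_s<\theta$. Gaussian integration gives

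$$\mathbb E\,\Lambda(x_t)^{1+1/\sigma}=\prod_i(1+\mu_i)^{-1/(2\sigma)}(1-\mu_i/\sigma)^{-1/2}\le(1-\theta/\sigma)^{-1/2}.$$

By Hölder's inequality and (14),

$$\mathbb Eq\le C\,\mathbb P[F]^{1/(1+\sigma)}\le CN\epsilon^{1/(1+\sigma)}.$$

Thus (16) is at most $CN\epsilon^{1+\chi}$, where $\chi=1/(1+\sigma)-1/(1+\sigma')>0$. Substitution into (15) yields

$$\mathbb P[F]\le(1+\delta/2)n\epsilon+\epsilon^2+Cn^4\epsilon^{1+\chi}\log(1/\epsilon).$$

For large enough $C_\delta$, the last two terms sum to at most $\delta n\epsilon/2$. ∎

## 8 Examples

### 8.1 Shift Register

Let $\xi_t\sim\mathcal N(0,1)$ be independent, and consider

$$x_{t+1}=(\xi_t,\ x_{t,1},\dots,x_{t,n-1})^\top,\qquad\mathcal S=[-a,a]^n,\qquad2Q(a)=\epsilon.$$

From every state in $\mathcal S$, the next state is safe with probability exactly $1-\epsilon$. For $t\ge n$, the coordinates of $x_t$ are independent standard normal variables, so

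$$\mathbb P[x_t\notin\mathcal S]=1-(1-\epsilon)^n\ge n\epsilon\,(1-n\epsilon/2).$$

The factor $n$ in Theorem 4 therefore cannot be lowered.

### 8.2 Size of the Bound

For a four-state plant satisfying Assumptions 1–3 and a certificate at level $\epsilon=10^{-9}$, equation (4) gives $N=384$. Theorem 2 bounds the risk by $2.5\times10^{-5}$ at every time. At a sampling rate of 100 Hz, the bound $1-(1-\epsilon)^t$ exceeds this value after about four minutes and then tends to one. The numerical constants in Theorem 2 have not been optimized.

## 9 Conclusion

For known linear Gaussian systems with spectral radius at most one, compact constraints and $\epsilon\le3\times10^{-5}$, a one-step certificate yields a risk bound that holds at every time and respects hard input limits. The optimal worst-case bound has order $\min\{1,\epsilon(n+n^2/\log\log(1/\epsilon))\}$, and one shield achieves this order for every agent. For unsaturated linear feedback on convex bodies and polynomially small $\epsilon$, the worst-case risk is asymptotically $n\epsilon$.

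The shield removes its offset exactly and therefore uses the true model. Extending it to the data-driven setting of [1] remains open, as does a bound of order $n\epsilon$ in Theorem 4 for all $\epsilon$.
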